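\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Rates on Every Schedule for Totally Asynchronous Primal-Dual Convex Optimization in Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constrained convex programs whose primal and dual variables are divided into blocks, one per processor, with no bound on delays. The guarantees of Hendrickson and Hale for this setting need a diagonally dominant Hessian and agreement on the dual variable, and they control the error only up to a constant ``asynchrony penalty.'' We give a first-order block algorithm that converges to the exact saddle point, needs strong convexity in place of diagonal dominance, and tolerates asynchrony in both computing and communicating both kinds of variables. Its rate is governed by a weighted depth~$\Theta$ of the schedule, in which each operation counts according to the strength of the coupling it serves. On every schedule, each agent's relative squared error is at most $6\exp(-\Theta/(12\Delta))$, where $\Delta$ bounds the number of terms of the Lagrangian that involve any one agent. For affine constraints, where one can always take $\Delta=2$, we also show that on no schedule can a zero-respecting block algorithm guarantee an error below $\exp(-32\Theta)$. Without dual regularization, the algorithm solves the original program at rate $O(\Delta/\Theta)$.
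\end{abstract}

\section{Introduction}
Large convex programs in learning and control are often solved by giving each processor in a network one block of the variables. When constraints couple the blocks, their multipliers can be divided in the same way. Processors and links may be slow at unpredictable times, and so one wants guarantees that hold under total asynchrony~\cite{bt89}, that is, without any bound on delays.

Many asynchronous primal-dual methods assume such a bound~\cite{ce,lp,inexact}. Totally asynchronous block methods, including recent ones with momentum~\cite{pond24,pond25}, typically assume diagonal dominance and do not treat functional constraints, or else centralize the dual update~\cite{hne17}. Hendrickson and Hale~\cite{hh20} distributed the dual update as well. They assume diagonal dominance and require primal agents to agree on the dual variable. They then prove linear convergence to a neighborhood of the saddle point of a Lagrangian with dual regularization $\delta>0$, and they call the residual error the asynchrony penalty. The strongest form of this result that we know is~\cite[Theorem~3]{hh21}. It allows non-scalar blocks and retains the penalty, and its dual contraction factor is at best $2/(2+\delta^2)$.

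There is also a generic approach, which is to run a synchronous algorithm under a network synchronizer~\cite{awerbuch}. This gives exact convergence, but the slowest link then paces every iteration, even if that link carries a negligible coupling. We ask instead how small the error can be made on a given schedule of computations and messages.

Our first contribution is an algorithm with no asynchrony penalty, no diagonal dominance assumption, and no restriction on the timing of dual communications. We write the Lagrangian as a sum of terms, and give a term with condition number $\kappa$ the weight $\log(1+1/\kappa)$. The depth $\Theta_a(k)$ is the least weight of a chain of dependencies that ends at agent $a$ and cannot be completed by time $k$. Theorem~\ref{thm:main} bounds that agent's relative squared error by $6\exp(-\Theta_a(k)/(12\Delta))$, where each agent takes part in at most $\Delta$ terms. In particular, the number of operation cycles needed grows with the square root of the primal condition number and with $\delta^{-1/2}$. Theorem~\ref{thm:zero} treats $\delta=0$.

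Our second contribution is a converse. For every schedule, Theorem~\ref{thm:lower} constructs a problem on which every zero-respecting block algorithm has relative squared error at least $\exp(-32\Theta_a(k))$. This problem has affine constraints and is diagonally dominant. The depth therefore determines the optimal exponent up to a factor $O(\Delta)$, and up to an absolute constant when the Lagrangian is simply split into its objective and its affine constraints. Unlike the primal agents of~\cite{hh20}, our agents skip a computation when they are too far ahead of a neighbor. The converse shows that this costs no more than the same factor. A synchronizer, in contrast, can lose an unbounded factor.

Several ingredients come from earlier work. The closest is the multi-timescale method of Zhang and Jaillet~\cite{zj25}, who use one proximal term per dual block and aggregate the primal iterates over that block's period. They prove sublinear rates for bilinear couplings and prescribed periodic updates. Kovalev and Borodich~\cite{kb24} evaluate each term of a sum at its own frequency in a centralized method, losing a factor exponential in the number of terms. Separate communication or oracle counts for the blocks of a saddle point problem are studied in~\cite{lrs26,ndp26}, and consensus problems with heterogeneous link delays in~\cite{ehm21}. Within each term we combine a standard accelerated scheme~\cite{at06}, the constraint linearization of Zhang and Lan~\cite{zl22}, the correction step of Malitsky and Tam~\cite{mt20}, and the interleaving of two copies used in delayed prediction~\cite{wo02}. Our clock rule is a form of conservative distributed simulation~\cite{cm79}. The converse builds on chain constructions~\cite{nesterov,scaman,zhz22}. To our knowledge, the new elements are the two bounds in terms of the weighted depth and the chain with arbitrarily varying coupling strengths that proves the lower one.

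Section~\ref{sec:background} states the problem. Section~\ref{sec:algorithm} defines the depth, states the lower bound, and presents the algorithm. Section~\ref{sec:convergence} proves the convergence rates, Section~\ref{sec:examples} works through two examples, and Section~\ref{sec:concl} concludes. The lower bound is proved in the appendix.

\section{Background and Problem Statement}\label{sec:background}
We consider the same program as~\cite{hh20}.

\begin{problem}\label{prob:first}
For $h:\R^n\to\R$, $g:\R^n\to\R^m$ and $X\subset\R^n$, minimize $h(x)$ over $x\in X$ subject to $g(x)\le 0$. \hfill$\lozenge$
\end{problem}

Write $z=(x,\mu)$, where $\mu\in\R^m_+$ is the vector of multipliers. Each agent $a$ owns one block $z_a$, of any dimension. The agent is \emph{primal} if this is a block of $x$ and \emph{dual} if it is a block of $\mu$.

\begin{assumption}\label{as:X}
$X$ is a product of non-empty compact convex sets, one for each primal agent. \hfill$\triangle$
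\end{assumption}

Thus $Z:=X\times\R^m_+$ is a product of closed convex sets $Z_a$.

\begin{assumption}\label{as:split}
For some $\beta>0$ and some finite set $\cS$,
\[
h(x)=\frac{\beta}{2}\|x\|^2+\sum_{s\in\cS}h^s(x),\qquad g(x)=\sum_{s\in\cS}g^s(x),
\]
where each $h^s$ and each component of each $g^s:\R^n\to\R^m$ is continuously differentiable and is convex on $X$. \hfill$\triangle$
\end{assumption}

We call $\Phi_s(x,\mu):=h^s(x)+\mu^Tg^s(x)$ a \emph{term}. For $\delta\ge0$, the regularized Lagrangian is
\[
L_\delta(x,\mu)=h(x)+\mu^Tg(x)-\frac{\delta}{2}\|\mu\|^2=\frac{\beta}{2}\|x\|^2-\frac{\delta}{2}\|\mu\|^2+\sum_{s\in\cS}\Phi_s(x,\mu).
\]

\begin{problem}\label{prob:second}
Asynchronously compute a saddle point $\hat z=(\hat x,\hat\mu)$ of $L_\delta$ on $Z$. \hfill$\lozenge$
\end{problem}

For $\delta>0$, the case treated in~\cite{hh20,hh21}, the saddle point exists and is unique. For $\delta=0$ we assume that one exists, as it does under Slater's condition, and we fix one. Then $\hat x$ solves Problem~\ref{prob:first}.

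Let $I_s$ be a set of agents such that $\Phi_s$ depends only on their blocks. For $a\in I_s$, let $\cN_a^s\subset I_s\setminus\{a\}$ be such that $\nabla_{z_a}\Phi_s$ depends only on $z_a$ and on the blocks of agents in $\cN^s_a$. These agents are the \emph{neighbors} of $a$ in $s$, and we take this relation to be symmetric. Put $\cS_a:=\{s:a\in I_s\}$, which we may assume is non-empty, and
\[
\Delta:=\max_a|\cS_a|.
\]

\begin{assumption}\label{as:const}
For each $s$ there are known constants $H_s,G_s\ge0$, not both zero, such that $\nabla_x\Phi_s(\cdot,\hat\mu)$ is $H_s$-Lipschitz on $X$ and the Jacobian $\nabla g^s$ has spectral norm at most $G_s$ on $X$. \hfill$\triangle$
\end{assumption}

\begin{remark}\label{rem:cover}
Every problem allowed in~\cite{hh20,hh21} satisfies these assumptions with a single term, so that $\Delta=1$. Indeed, $\beta$-diagonal dominance of $\nabla^2_xL_\delta$ at $\mu=0$ gives $\nabla^2h\succeq\beta I$ by Gershgorin's theorem. Also, a Slater point $x^\circ$ gives
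\[
\min_Xh\le L_\delta(\hat x,0)\le L_\delta(x^\circ,\hat\mu)\le h(x^\circ)+\hat\mu^Tg(x^\circ),
\]
which confines $\hat\mu$ to the compact set $M$ of~\cite[Lemma~1]{hh20}. One may then take $H_1=\max_{X\times M}\|\nabla_x^2L_\delta\|$ and $G_1=\max_X\|\nabla g\|$. Finer splittings are optional, and they record which couplings are weak.
\end{remark}

Set $\nu:=\delta$ if $\delta>0$, and let $\nu>0$ be arbitrary if $\delta=0$. Define
\[
\Lambda:=\operatorname{diag}(\beta I_n,\delta I_m),\qquad \Lambda_0:=\operatorname{diag}(\beta I_n,\nu I_m),\qquad R^2:=\|z(0)-\hat z\|_{\Lambda_0}^2,
\]
where $z(0)\in Z$ is the initial point and $\|z\|_Q^2:=z^TQz$. We write $\lambda_a=\beta$ for primal agents and $\lambda_a=\delta$ for dual agents. The \emph{condition number} and the \emph{weight} of term $s$ are
\begin{equation}\label{eq:kappa}
\kappa_s:=\max\Big\{\sqrt{H_s/\beta},\ G_s/\sqrt{\beta\nu}\Big\},\qquad \omega_s:=\log\Big(1+\frac1{\kappa_s}\Big)\ge\frac{1}{1+\kappa_s}.
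\end{equation}

\section{Asynchronous Primal-Dual Algorithm}\label{sec:algorithm}

\subsection{Overview of Approach}
Four behaviors are distinguished in~\cite{hh20}: primal computations, primal communications, dual computations and dual communications. We let all four be asynchronous and describe them in the same way.

A \emph{schedule} specifies, for each agent $a$, the set $K^a\subset\N$ of times at which it may compute. A computation at time $k$ produces the agent's state at time $k+1$. For each neighbor $b$ of $a$, the schedule also specifies a non-decreasing function $\tau^a_b(k)\in\{0,\dots,k\}$. The newest message from $b$ that $a$ holds at time $k$ was formed from the state of $b$ at time $\tau^a_b(k)$. Messages may therefore be delayed, lost or overtaken. We set $\tau_a^a(k)=k$. The agents do not know the schedule.

Our error bounds hold for every schedule. The usual condition of total asynchrony is needed only to conclude that they tend to zero.

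\begin{assumption}\label{as:times}
Each $K^a$ is infinite, and each $\tau^a_b(k)$ tends to infinity with $k$. \hfill$\triangle$
\end{assumption}

\begin{definition}\label{def:depth}
The \emph{depth} of a schedule is defined by $\Theta_a(0)=0$, by $\Theta_a(k+1)=\Theta_a(k)$ for $k\notin K^a$, and by
\begin{equation}\label{eq:depth}
\Theta_a(k+1)=\min_{s\in\cS_a}\ \min_{b\in\cN_a^s\cup\{a\}}\big[\Theta_b(\tau_b^a(k))+\omega_s\big]\qquad\text{for }k\in K^a.
\end{equation}
\end{definition}

Since the $\tau^a_b$ are non-decreasing, induction on $k$ shows that each $\Theta_a$ is non-decreasing. A weak term has a large weight, so its links can be slow without reducing the depth.

In our algorithm, the agents trace a piecewise constant curve $v(\theta)\in Z$ indexed by a logical time $\theta$. Agent $a$ computes the block $v_a$ and has its own logical clock $\theta_a$. Each term divides logical time into periods whose length is comparable to $\omega_s/\Delta$. During a period, the term is replaced by a separable quadratic model built from averages of $v$ over earlier periods. The model for period $\ell$ uses only periods up to $\ell-2$. The spare period lets neighbors' clocks drift apart, and this is what allows every clock to keep pace with the depth.

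\subsection{A Lower Bound on Every Schedule}
We first state what cannot be achieved, using a block version of the zero-respecting algorithms of~\cite{cdhs}.

\begin{definition}\label{def:zero}
Suppose that the $g^s$ are affine, $X$ is a box containing $0$, and $z(0)=0$. Define the set $J_a(k)$ of coordinates of $z_a$ \emph{reached} by time $k$ as follows. Initially $J_a(0)=\emptyset$, and $J_a(k+1)=J_a(k)$ for $k\notin K^a$. For $k\in K^a$, the set $J_a(k+1)$ is the union of $J_a(k)$ with the supports of $\nabla_{z_a}\Phi_s(z)$, over all $s\in\cS_a$ and all $z\in Z$ such that
\[
\operatorname{supp}z_b\subset J_b(\tau^a_b(k))\quad\text{for all }b\in\cN^s_a\cup\{a\}.
\]
An algorithm is \emph{zero-respecting} if, on all such problems, its iterates satisfy $\operatorname{supp}z_a(k)\subset J_a(k)$.
\end{definition}

This class contains the algorithms of~\cite{hh20,hh21} and Algorithm~\ref{alg} below. It allows unlimited memory, unlimited message length, and advance knowledge of the schedule.

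A \emph{structure} consists of the agents, the sets $I_s$ and $\cN_a^s$, and the numbers $\beta,\delta,H_s,G_s$. It does not fix the block dimensions. We call a structure with $\delta>0$ \emph{pure} if every term is of one of two kinds:
\begin{itemize}
\item an \emph{objective term}, for which $I_s$ contains only primal agents and $G_s=0$;
\item a \emph{constraint term}, for which $H_s\le G_s^2/\delta$, every agent in $I_s$ has a neighbor in $s$, and every pair of neighbors in $s$ consists of a primal and a dual agent.
\end{itemize}
If $g$ is affine, the terms $h-\frac\beta2\|x\|^2$ and $\mu^Tg$ give a pure structure with $\Delta=2$.

\begin{theorem}\label{thm:lower}
Fix a pure structure, a schedule, an agent $a$ and a time $k$. There is a problem satisfying Assumptions~\ref{as:X}--\ref{as:const} with this structure, with $z(0)=0$ and $R>0$, on which every zero-respecting algorithm has
\[
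\lambda_a\|z_a(k)-\hat z_a\|^2\ge\exp\big(-32\,\Theta_a(k)\big)R^2.
\]
In this problem $X$ is a box, $h$ is quadratic with a $\beta$-diagonally dominant Hessian, and $g$ is affine and satisfies Slater's condition.
\end{theorem}
\emph{Proof:} The construction is given in the appendix. \hfill$\blacksquare$

\subsection{Glossary of Notation}
\begin{itemize}
\item $T_s$ is the period length of term $s$. It is the largest number $2^j$, $j\in\mathbb{Z}$, that does not exceed $\omega_s/(6\Delta)$. Thus $T_s>\omega_s/(12\Delta)$.
\item $t_a:=\min_{s\in\cS_a}T_s$ is the clock increment of agent $a$. It divides $T_s$ for all $s\in\cS_a$.
\item $\theta_a(k)$ and $z_a(k)$ are the clock and the iterate of agent $a$ at time $k$.
\item $W(\theta):=\cosh\theta$ if $\delta>0$, and $W(\theta):=1+\theta^2/2$ if $\delta=0$. We write $dW$ for $W'(\theta)\,d\theta$.
\item $F_s(z;y)$ is the saddle operator of term $s$ after $h^s$ and $g^s$ are linearized at $y\in X$:
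\[
F_s(z;y):=\Big(\nabla h^s(y)+\nabla g^s(y)^T\mu,\ \ -g^s(y)-\nabla g^s(y)(x-y)\Big).
\]
In particular, $F_s(z;x)=(\nabla_x\Phi_s(z),-\nabla_\mu\Phi_s(z))$.
\end{itemize}

The remaining quantities belong to one term $s$. We suppress the index $s$ and restrict all vectors and matrices to the blocks in $I_s$. For $\ell\in\{-2,-1\}$, set $A_\ell=0$, $\bar z^\ell=z(0)$, $u^\ell=x(0)$ and $E^\ell=0$. For $\ell\ge0$, period $\ell$ is the interval $[\ell T,(\ell+1)T)$, and we define
\begin{equation}\label{eq:weights}
w_\ell=W((\ell+1)T)-W(\ell T),\qquad A_\ell=A_{\ell-2}+w_\ell,\qquad Q_\ell=\frac{\Lambda_0+A_{\ell-2}\Lambda}{\Delta},
\end{equation}
\begin{equation}\label{eq:avg}
\bar z^\ell=(\bar x^\ell,\bar\mu^\ell)=\frac1{w_\ell}\int_{\ell T}^{(\ell+1)T}v\,dW,
\end{equation}
\begin{equation}\label{eq:yu}
y^\ell=\frac{A_{\ell-2}u^{\ell-2}+w_\ell\bar x^{\ell-2}}{A_\ell},\qquad
u^\ell=\frac{A_{\ell-2}u^{\ell-2}+w_\ell\bar x^{\ell}}{A_\ell},
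\end{equation}
\begin{equation}\label{eq:pE}
p^\ell=F(\bar z^{\ell-2};y^\ell)+\frac{E^{\ell-2}}{w_\ell},\qquad
E^\ell=w_\ell\big[F(\bar z^{\ell};y^\ell)-F(\bar z^{\ell-2};y^\ell)\big].
\end{equation}
On block $a$, the matrix $Q_\ell/w_\ell$ is a positive scalar, denoted $\rho_a^\ell$. The block $p_a^\ell$ depends only on the averages of $a$ and its neighbors over periods up to $\ell-2$. Agent $a$ computes it by running~\eqref{eq:yu} for its own and its neighbors' primal blocks.

\subsection{Statement of Algorithm}

\begin{algorithm}[H]
\caption{}\label{alg}
Step 0: Each agent $a$ receives its own and its neighbors' blocks of $z(0)$, and sets $\theta_a=0$. At every $k\in K^a$ it executes Steps 1--5.\\
Step 1: If $\theta_a>\theta_b(\tau_b^a(k))+T_s$ for some $s\in\cS_a$ and $b\in\cN_a^s$, skip Steps 2--5.\\
Step 2: For each $s\in\cS_a$, let $\ell_s=\lfloor\theta_a/T_s\rfloor$. If $\theta_a=\ell_sT_s$, read the neighbors' blocks of $\bar z^{s,\ell_s-2}$ from their newest messages and compute $p_a^{s,\ell_s}$.\\
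Step 3: Define $v_a$ on $[\theta_a,\theta_a+t_a)$ to be the Euclidean projection
\[
v_a=\Pi_{Z_a}\left[\frac{\sum_{s\in\cS_a}\big(\rho_a^{s,\ell_s}\,\bar z_a^{s,\ell_s-2}-p_a^{s,\ell_s}\big)}{\lambda_a+\sum_{s\in\cS_a}\rho_a^{s,\ell_s}}\right].
\]
Step 4: Add this piece of $v_a$ to the integrals in~\eqref{eq:avg}, and set
\[
z_a:=v_a+\frac{W(\theta_a)}{W(\theta_a+t_a)}(z_a-v_a),\qquad\text{then}\qquad\theta_a:=\theta_a+t_a.
\]
Step 5: Until the next update, any message to a neighbor consists of $\theta_a$ and, for each shared term, the agent's averages over its last four completed periods.
\end{algorithm}

An update uses one projection and at most two evaluations of the agent's block of each $F_s$. Each agent stores a bounded number of blocks per term and neighbor. No parameter depends on the delays. At a given time $k$, different primal agents may hold different versions of the dual variable.

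\section{Convergence}\label{sec:convergence}
We first show that the schedule affects only how far each agent gets along a fixed curve. We then prove an inequality for each term separately, and add these inequalities to obtain the overall rate. Assumptions~\ref{as:X}--\ref{as:const} hold throughout.

\subsection{Progress of the Clocks}

\begin{lemma}\label{lem:clock}
On every schedule, the data required in Step~2 are available, and
\[
\theta_a(k)\ge\Theta_a(k)/(12\Delta)\qquad\text{for all $a$ and $k$}.
\]
There is a curve $v:[0,\infty)\to Z$, independent of the schedule, whose block $v_a$ agrees on $[0,\theta_a(k))$ with the values computed by agent $a$. Moreover,
\begin{equation}\label{eq:iterate}
W(\theta_a(k))\,z_a(k)=z_a(0)+\int_0^{\theta_a(k)}v_a\,dW.
\end{equation}
\end{lemma}
\emph{Proof:} Let $b\in\cN_a^s$. Clocks do not decrease. Agent $b$ advances only when $\theta_b\le\theta_a+T_s$, and it advances by $t_b\le T_s$. Hence $\theta_b(k)\le\theta_a(k)+2T_s$ at all times. If $a$ passes Step~1 with $\theta_a=\ell T_s$, it follows that
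\[
(\ell-1)T_s\le\theta_b(\tau_b^a(k))\le(\ell+2)T_s.
\]
The last completed period in the message from $b$ thus has index between $\ell-2$ and $\ell+1$. So the message contains $\bar z_b^{s,\ell-2}$, unless $\ell<2$, in which case this block is $z_b(0)$. Since $t_a$ divides $T_s$, agent $a$ reads these averages for every $\ell$ in turn.

We prove the clock bound by induction on $k$, and only $k\in K^a$ needs attention. If $a$ advances, choose $s\in\cS_a$ with $T_s=t_a$ and put $b=a$. If it does not, choose $s$ and $b$ that cause it to skip in Step~1. In both cases,
\[
\theta_a(k+1)\ge\theta_b(\tau_b^a(k))+T_s\ge\frac{\Theta_b(\tau^a_b(k))+\omega_s}{12\Delta}\ge\frac{\Theta_a(k+1)}{12\Delta}.
\]

Step~3 and~\eqref{eq:weights}--\eqref{eq:pE} express $v_a(\theta)$ through values of $v$ at earlier logical times, with no reference to the schedule. By induction over the multiples of $\min_sT_s$, they define a unique curve on $[0,\infty)$. Finally,~\eqref{eq:iterate} follows from Step~4 and $W(0)=1$. \hfill$\blacksquare$

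\subsection{An Inequality for One Term}
In this subsection we fix $s$, suppress it, and again restrict to the blocks in $I_s$. Since $v$ takes values in $Z$, we have $\bar z^\ell\in Z$ and $u^\ell,y^\ell\in X$. Let
\[
Q^x_\ell=\beta(1+A_{\ell-2})/\Delta\qquad\text{and}\qquad Q^\mu_\ell=(\nu+\delta A_{\ell-2})/\Delta
\]
be the primal and dual diagonal entries of $Q_\ell$. The period length was chosen to give the following bounds.

\begin{lemma}\label{lem:steps}
For all $\ell\ge0$,
\[
4Hw_\ell^2\le A_\ell Q^x_\ell\qquad\text{and}\qquad 8G^2w_\ell^2\le\min\big\{Q^x_\ell Q^\mu_{\ell+2},\ Q^\mu_\ell Q^x_{\ell+2}\big\}.
\]
\end{lemma}
\emph{Proof:} Put $\sigma=2Te^T$. Using $T\le\sinh T$, then $2T\le\omega/(3\Delta)$, and then Bernoulli's inequality,
\begin{equation}\label{eq:sigma}
\sigma\le e^{2T}-1\le(1+1/\kappa)^{1/(3\Delta)}-1\le\frac1{3\Delta\kappa}.
\end{equation}
Let $\theta=(\ell+1)T$ and $\theta'=\max\{\theta-2T,0\}$. Since $W$ is convex, $w_\ell\le TW'(\theta)$ and the $w_j$ are non-decreasing. The latter fact gives $2A_\ell\ge w_0+\dots+w_\ell$, and so
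\[
A_\ell\ge\tfrac12(W(\theta)-1),\qquad A_{\ell-2}\ge\tfrac12(W(\theta')-1).
\]

Suppose $\delta>0$. Then $A_\ell\ge\sinh^2(\theta/2)$ and $1+A_{\ell-2}\ge\cosh^2(\theta'/2)\ge e^{-2T}\cosh^2(\theta/2)$. Since $w_\ell\le2T\sinh(\theta/2)\cosh(\theta/2)$, we obtain
\[
w_\ell^2\le\sigma^2A_\ell(1+A_{\ell-2}).
\]
Here the minimum in the lemma equals $\beta\nu(1+A_{\ell-2})(1+A_\ell)/\Delta^2$.

Suppose $\delta=0$. Then $A_\ell\ge\theta^2/4$, and the Cauchy--Schwarz inequality gives
\[
\theta^2/4\le(\theta'/2+T)^2\le(1+T^2)(1+\theta'^2/4)\le e^{2T}(1+A_{\ell-2}).
\]
Since $w_\ell\le T\theta$, we obtain
\[
w_\ell^2\le\sigma^2\min\{A_\ell,\,1+A_{\ell-2}\}.
\]
Here the minimum in the lemma equals $\beta\nu(1+A_{\ell-2})/\Delta^2$.

By~\eqref{eq:kappa} and~\eqref{eq:sigma}, $4H\sigma^2\le\beta/\Delta$ and $8G^2\sigma^2\le\beta\nu/\Delta^2$. Both claims follow in both cases. \hfill$\blacksquare$

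For $\theta$ in period $\ell$, the gradient of the term's quadratic model at $v(\theta)$ is
\begin{equation}\label{eq:P}
P(\theta):=p^\ell+w_\ell^{-1}Q_\ell\big(v(\theta)-\bar z^{\ell-2}\big).
\end{equation}
Put $\hat F:=F(\hat z;\hat x)$. If $P$ were the true saddle operator of the term at $v$, monotonicity would give $\ip{P-\hat F}{v-\hat z}\ge0$. The next lemma bounds the total amount by which the model falls short of this.

\begin{lemma}\label{lem:term}
If $\bar\theta$ is a positive multiple of $T$, then
\[
\int_0^{\bar\theta}\ip{P-\hat F}{v-\hat z}\,dW\ge-\frac1\Delta\|z(0)-\hat z\|^2_{\Lambda_0}-\frac1{2\Delta}\int_0^{\bar\theta}\|v-\hat z\|_\Lambda^2\,dW.
\]
\end{lemma}
\emph{Proof:} Write $d^\ell=\bar z^\ell-\hat z$ and $r^\ell=(r_x^\ell,r_\mu^\ell)=\bar z^\ell-\bar z^{\ell-2}$. Let $B_\ell$ be the contribution of period $\ell$ to the left side. The function $v\mapsto\ip{Q_\ell(v-\bar z^{\ell-2})}{v-\hat z}$ is convex, so Jensen's inequality and~\eqref{eq:pE} give
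\begin{equation}\label{eq:B}
B_\ell\ge w_\ell\ip{F(\bar z^\ell;y^\ell)-\hat F}{d^\ell}-\ip{E^\ell}{d^\ell}+\ip{E^{\ell-2}}{d^\ell}+\ip{Q_\ell r^\ell}{d^\ell}.
\end{equation}

To bound the first product, define
\[
\varphi(x):=\Phi(x,\hat\mu)-\Phi(\hat z)-\ip{\nabla_x\Phi(\hat z)}{x-\hat x}.
\]
On $X$, this function is convex and non-negative, and its gradient is $H$-Lipschitz. Let $z\in Z$ and $y\in X$, and let $\tilde\Phi$ be $\Phi$ with $h^s$ and $g^s$ replaced by their linearizations at $y$. Since $\tilde\Phi$ is affine in each of $x$ and $\mu$, and $\Phi$ is affine in $\mu$,
\begin{align*}
\ip{F(z;y)}{z-\hat z}&=\tilde\Phi(x,\hat\mu)-\tilde\Phi(\hat x,\mu),\\
\ip{\hat F}{z-\hat z}&=\ip{\nabla_x\Phi(\hat z)}{x-\hat x}+\Phi(\hat z)-\Phi(\hat x,\mu).
\end{align*}
Convexity and $\mu\ge0$ give $\tilde\Phi(\hat x,\mu)\le\Phi(\hat x,\mu)$. Subtracting the two identities therefore yields
\begin{equation}\label{eq:lin}
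\ip{F(z;y)-\hat F}{z-\hat z}\ge\varphi(y)+\ip{\nabla\varphi(y)}{x-y}.
\end{equation}
Let $\psi(x)$ be the right side of~\eqref{eq:lin} for $y=y^\ell$. It is affine, and $\psi\le\varphi$ on $X$. By~\eqref{eq:yu}, $u^\ell-y^\ell=(w_\ell/A_\ell)r_x^\ell$. Hence
\[
A_\ell\varphi(u^\ell)\le A_\ell\psi(u^\ell)+\frac{Hw_\ell^2}{2A_\ell}\|r_x^\ell\|^2\le A_{\ell-2}\varphi(u^{\ell-2})+w_\ell\psi(\bar x^\ell)+\frac{Hw_\ell^2}{2A_\ell}\|r_x^\ell\|^2.
\]
Combining this with~\eqref{eq:lin} and the first bound of Lemma~\ref{lem:steps}, we find
\begin{equation}\label{eq:one}
w_\ell\ip{F(\bar z^\ell;y^\ell)-\hat F}{d^\ell}\ge A_\ell\varphi(u^\ell)-A_{\ell-2}\varphi(u^{\ell-2})-\tfrac18\|r^\ell\|_{Q_\ell}^2.
\end{equation}

For the last two products in~\eqref{eq:B}, we use $d^\ell=d^{\ell-2}+r^\ell$ and Young's inequality:
\begin{align}
\ip{E^{\ell-2}}{d^\ell}&\ge\ip{E^{\ell-2}}{d^{\ell-2}}-\|E^{\ell-2}\|^2_{Q_\ell^{-1}}-\tfrac14\|r^\ell\|^2_{Q_\ell},\label{eq:two}\\
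\ip{Q_\ell r^\ell}{d^\ell}&=\tfrac12\|d^\ell\|^2_{Q_\ell}-\tfrac12\|d^{\ell-2}\|^2_{Q_\ell}+\tfrac12\|r^\ell\|^2_{Q_\ell}.\label{eq:three}
\end{align}
Moreover, $E^\ell=w_\ell\big(\nabla g^s(y^\ell)^Tr_\mu^\ell,\,-\nabla g^s(y^\ell)r_x^\ell\big)$. The second bound of Lemma~\ref{lem:steps} thus gives
\begin{equation}\label{eq:four}
\|E^\ell\|^2_{Q_{\ell+2}^{-1}}\le G^2w_\ell^2\left(\frac{\|r_\mu^\ell\|^2}{Q^x_{\ell+2}}+\frac{\|r_x^\ell\|^2}{Q^\mu_{\ell+2}}\right)\le\tfrac18\|r^\ell\|^2_{Q_\ell}.
\end{equation}

For $\ell\ge-2$, define
\[
V_\ell:=A_\ell\varphi(u^\ell)+\tfrac12\|d^\ell\|^2_{Q_{\ell+2}}-\ip{E^\ell}{d^\ell}+\|E^\ell\|^2_{Q_{\ell+2}^{-1}},
\]
which is non-negative by Young's inequality. Substitute~\eqref{eq:one}--\eqref{eq:three} into~\eqref{eq:B}. The multiples of $\|r^\ell\|^2_{Q_\ell}$ add up to $\frac18\|r^\ell\|^2_{Q_\ell}$, to which we apply~\eqref{eq:four}. Since $Q_{\ell+2}-Q_\ell=w_\ell\Lambda/\Delta$, the result is
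\[
B_\ell\ge V_\ell-V_{\ell-2}-\frac{w_\ell}{2\Delta}\|d^\ell\|^2_\Lambda.
\]
By Jensen's inequality, $w_\ell\|d^\ell\|_\Lambda^2$ is at most the integral of $\|v-\hat z\|^2_\Lambda\,dW$ over period $\ell$. Summing over the periods and using $V_{-2}=V_{-1}=\|z(0)-\hat z\|^2_{\Lambda_0}/(2\Delta)$ proves the lemma. \hfill$\blacksquare$

\subsection{Overall Convergence}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:X}--\ref{as:const} hold and let $\delta>0$. On every schedule and at every time $k$, the iterates of Algorithm~\ref{alg} satisfy
\[
\sum_a\cosh\Big(\frac{\Theta_a(k)}{12\Delta}\Big)\,\lambda_a\|z_a(k)-\hat z_a\|^2\le3R^2.
\]
In particular, every agent has $\lambda_a\|z_a(k)-\hat z_a\|^2\le6\exp\big(-\Theta_a(k)/(12\Delta)\big)R^2$.
\end{theorem}
\emph{Proof:} Extend $P_s$ and $\hat F_s$ by zero to the blocks outside $I_s$. The projections in Step~3 and the saddle point property of $\hat z$ give, at every logical time,
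\[
\Big\langle\Lambda v+\sum_sP_s,\ v-\hat z\Big\rangle\le0\le\Big\langle\Lambda\hat z+\sum_s\hat F_s,\ v-\hat z\Big\rangle.
\]
Hence $\|v-\hat z\|_\Lambda^2\le-\sum_s\ip{P_s-\hat F_s}{v-\hat z}$. Integrate this up to a multiple $\bar\theta$ of $\max_sT_s$, which is a multiple of every $T_s$, and apply Lemma~\ref{lem:term} to each term. Each block occurs in at most $\Delta$ terms, so
\[
\int_0^{\bar\theta}\|v-\hat z\|^2_\Lambda\,dW\le R^2+\frac12\int_0^{\bar\theta}\|v-\hat z\|^2_\Lambda\,dW.
\]
Rearranging and letting $\bar\theta\to\infty$ gives $\int_0^\infty\|v-\hat z\|^2_\Lambda\,dW\le2R^2$. Next,~\eqref{eq:iterate} and Jensen's inequality give
\[
W(\theta_a(k))\,\|z_a(k)-\hat z_a\|^2\le\|z_a(0)-\hat z_a\|^2+\int_0^\infty\|v_a-\hat z_a\|^2\,dW.
\]
Multiplying by $\lambda_a$ and summing over the agents, we obtain
\begin{equation}\label{eq:master}
\sum_aW(\theta_a(k))\,\lambda_a\|z_a(k)-\hat z_a\|^2\le3R^2.
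\end{equation}
Since $W$ is increasing, the clock bound of Lemma~\ref{lem:clock} finishes the proof. \hfill$\blacksquare$

\begin{remark}
For pure structures, Theorems~\ref{thm:lower} and~\ref{thm:main} place the best worst-case relative squared error between $\exp(-32\Theta_a(k))$ and $6\exp(-\Theta_a(k)/(12\Delta))$. The factor $\Delta$ cannot be dropped from Theorem~\ref{thm:main}. To see this, take a structure made of $\Delta$ identical constraint terms with $\kappa\ge1$. Merging them gives one term of weight $\log(1+1/(\Delta\kappa))\le2\omega/\Delta$. Apply Theorem~\ref{thm:lower} to the merged structure and divide the resulting term into $\Delta$ equal parts. This gives a problem with the original structure and error at least $\exp(-64\Theta_a(k)/\Delta)R^2$.
\end{remark}

To compare with~\cite{hh20,hh21}, divide time into consecutive \emph{cycles}. A cycle ends once every agent has had a computation time within it and each of its neighbors has received a message formed after that computation. Let $\mathrm{cyc}(k)$ be the number of cycles completed by time $k$. Unlike the operation count of~\cite{hh20}, it is not reset by dual updates.

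\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thm:main}, the following hold.

(i) On every schedule,
\[
\|z(k)-\hat z\|^2_\Lambda\le6\exp\left(-\frac{\mathrm{cyc}(k)}{12\Delta(1+\max_s\kappa_s)}\right)R^2.
\]
In particular, $z(k)\to\hat z$ under Assumption~\ref{as:times}.

(ii) Suppose that, for each term $s$, every $a\in I_s$ has a computation time among any $D_s$ consecutive times and has $\tau_b^a(k)\ge k-D_s$ for all $b\in\cN_a^s$ and all $k$. Put $D=\max_sD_s$ and $\Gamma=\max_sD_s/\omega_s\le\max_sD_s(1+\kappa_s)$. Then
\[
\|z(k)-\hat z\|^2_\Lambda\le6\exp\left(-\frac{k-D}{24\Delta\Gamma}\right)R^2.
\]
\end{corollary}
\emph{Proof:} (i) By~\eqref{eq:depth} and induction on $j$, once $j$ cycles have ended we have $\Theta_b(\tau^a_b(k))\ge j\min_s\omega_s$ whenever $b$ is $a$ or a neighbor of $a$. Now use~\eqref{eq:kappa} and Theorem~\ref{thm:main}. Under Assumption~\ref{as:times}, every cycle ends.

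(ii) It suffices to show $\Theta_a(k)\ge(k-D)/(2\Gamma)$, which we do by induction on $k$. If $a$ has no computation time before $k$, then $k<D$ and the claim is trivial. Otherwise, apply~\eqref{eq:depth} at the last such time. This gives $\Theta_a(k)=\Theta_b(k')+\omega_s$ for some $s$, $b$ and $k'$ with $k-2D_s\le k'<k$. The claim follows because $\omega_s\ge D_s/\Gamma$. \hfill$\blacksquare$

By Remark~\ref{rem:cover}, part (i) applies with $\Delta=1$ to every problem considered in~\cite{hh20,hh21}, and it has no penalty term. The error caused by regularization can be removed as well.

\begin{theorem}\label{thm:zero}
Let Assumptions~\ref{as:X}--\ref{as:const} hold with $\delta=0$, and let $\nu>0$. On every schedule, Algorithm~\ref{alg} satisfies
\[
\sum_{i\text{ primal}}\Big(1+\frac{\Theta_i(k)^2}{288\Delta^2}\Big)\|x_i(k)-\hat x_i\|^2\le3\|x(0)-\hat x\|^2+\frac{3\nu}{\beta}\|\mu(0)-\hat\mu\|^2.
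\]
Under Assumption~\ref{as:times}, $x(k)$ converges to the solution of Problem~\ref{prob:first}.
\end{theorem}
\emph{Proof:} Lemmas~\ref{lem:clock}--\ref{lem:term} and the derivation of~\eqref{eq:master} hold for $\delta=0$. Substitute $W(\theta)=1+\theta^2/2$ and the clock bound into~\eqref{eq:master}, and divide by $\beta$. The depths tend to infinity under Assumption~\ref{as:times}, as in the proof of Corollary~\ref{cor}(i). \hfill$\blacksquare$

\section{Examples}\label{sec:examples}
We first evaluate our parameters for the test problem of~\cite[Section~V]{hh20}. It has $X=[1,10]^{10}$, $\beta=12$, $\delta=10^{-3}$, the objective
\[
h(x)=\sum_ix_i^4+\frac1{20}\sum_i\sum_{j\ne i}(x_i-x_j)^2,
\]
and six affine constraints whose matrix has Frobenius norm $\sqrt{356}$. The following splitting has $\Delta=3$. The values of $\kappa_s$ and $\omega_s$ are rounded.
\begin{center}
\begin{tabular}{l|ccccc}
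Term & $H_s$ & $G_s$ & $\kappa_s$ & $\omega_s$ & $T_s$\\\hline
$x_i^4-6x_i^2$, one for each $i$ & $1188$ & $0$ & $9.95$ & $0.0958$ & $2^{-8}$\\
$\frac1{20}\sum_i\sum_{j\neq i}(x_i-x_j)^2$ & $2$ & $0$ & $0.408$ & $1.24$ & $2^{-4}$\\
$\mu^Tg(x)$ & $0$ & $\sqrt{356}$ & $172$ & $0.00579$ & $2^{-12}$
\end{tabular}
\end{center}
A primal agent thus needs a new average from the other primal agents only once in $256$ updates. By Corollary~\ref{cor}(ii), links between primal agents can be $200$ times slower than computations and primal-dual links without changing the guaranteed rate.

The second example separates Algorithm~\ref{alg} from a synchronizer. Let $C$ be a large integer. Primal agents $1$ and $2$ share an objective term with $\kappa_1=C$. Agent $2$ and a dual agent $3$ share a constraint term with $\kappa_2=1$. All agents may compute at all times, the link $\{1,2\}$ has no delay, and the link $\{2,3\}$ has delay $C$. Then $\Gamma\le2C$, so Algorithm~\ref{alg} reaches relative squared error $\epsilon$ in time $O(C\log(1/\epsilon))$.

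Now run any zero-respecting synchronous algorithm under a synchronizer, so that each round waits for the previous round of all neighbors. Agent $2$ completes at most $k/C+1$ rounds by time $k$. After $r$ rounds, its depth in the synchronous schedule is at most $r/C$. Theorem~\ref{thm:lower}, applied to that schedule, shows that the worst-case time is $\Omega(C^2\log(1/\epsilon))$.

\section{Conclusion}\label{sec:concl}
Algorithm~\ref{alg} converges without an asynchrony penalty or diagonal dominance, under all four forms of asynchrony. For pure structures, its exponent is optimal on every schedule up to a factor $O(\Delta)$. The lower bound concerns zero-respecting algorithms, $\delta>0$, and blocks of unrestricted dimension. We have not optimized the absolute constants. It remains open to determine the exact order of the exponent for every structure when $\Delta$ is large, and for nonlinear constraints that do not fit a pure structure.

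\appendix
\emph{Proof of Theorem~\ref{thm:lower}:} We find a walk along which information cannot travel in time, and we build a chain-shaped problem along it.

\emph{1) The walk.} Start from the pair $(a,k)$. Given a pair $(b,t)$, stop if $b$ has no computation time before $t$. Otherwise let $k'$ be the last such time, choose $(s,b')$ attaining the minimum in~\eqref{eq:depth} for $\Theta_b(k'+1)$, and move to $(b',\tau^b_{b'}(k'))$. The time decreases, so the process stops. In reverse order, it gives pairs $(b_0,k_0),\dots,(b_r,k_r)=(a,k)$ and terms $s_1,\dots,s_r$ whose weights sum to $\Theta_a(k)$. They have the following property:
\begin{itemize}
\item[($*$)] Agent $b_0$ has no computation time before $k_0$. For $j\ge1$, every $k'\in K^{b_j}$ with $k'<k_j$ satisfies $\tau^{b_j}_{b_{j-1}}(k')\le k_{j-1}$.
\end{itemize}
Whenever $b_{j-1}=b_j$ and $s_j$ is a constraint term, insert a pair $(b,k_{j-1})$ between the two, where $b$ is a neighbor of $b_j$ in $s_j$. Label both new steps with $s_j$. Property ($*$) is preserved, because $k_{j-1}$ is the last computation time of $b_j$ before $k_j$ and $\tau(k')\le k'$. After renumbering, every step labeled by a constraint term joins a primal and a dual agent, and
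\begin{equation}\label{eq:walk}
\sum_{j=1}^r\omega_{s_j}\le2\Theta_a(k).
\end{equation}

\emph{2) The layers.} For $1\le j\le r$, choose a rational number $\epsilon_j$ with
\begin{equation}\label{eq:eps}
0<\epsilon_j\le1-\exp(-4\omega_{s_j})\qquad\text{and}\qquad\frac{1-\epsilon_j}{\epsilon_j^2}<\frac{\kappa_{s_j}^2}{4}.
\end{equation}
This is possible by continuity. Indeed, at $\epsilon=1-e^{-4\omega}$ we have $(1-\epsilon)/\epsilon^2=(2\sinh2\omega)^{-2}$, and $2\sinh2\omega>e^{2\omega}-1>2/\kappa$.

Put $\epsilon_0=0$, $\alpha_j=\max\{\epsilon_j,\epsilon_{j+1}\}$ for $0\le j<r$, and $\alpha_r=1$. Choose a positive integer $q$ for which all $N_j:=q\alpha_j$ are integers. For each $j$, give agent $b_j$ a new group of $N_j$ coordinates, called \emph{layer} $j$ and denoted $z^{(j)}$. Let $\zeta_j$ be $\sqrt{q\lambda_{b_j}}$ times the mean of these coordinates. Then
\begin{equation}\label{eq:zeta}
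\alpha_j\zeta_j^2\le\lambda_{b_j}\|z^{(j)}\|^2,
\end{equation}
with equality when the coordinates of the layer are equal.

\emph{3) The terms.} Start with all $\Phi_s=0$, and treat $j=1,\dots,r$ as follows.
\begin{itemize}
\item If $s_j$ is an objective term, put $c_j=(1-\alpha_{j-1})/\alpha_{j-1}$ and add to $\Phi_{s_j}$ the function
\[
\frac{\beta qc_j}{2N_{j-1}N_j}\sum_{i=1}^{N_{j-1}}\sum_{i'=1}^{N_j}\big(z^{(j-1)}_i-z^{(j)}_{i'}\big)^2.
\]
On vectors that are constant on each layer, it equals $\frac{c_j}{2}(\zeta_{j-1}-\zeta_j)^2$.
\item If $s_j$ is a constraint term, put $\gamma_j=\sqrt{1-\alpha_{j-1}}$. Add $\gamma_j\zeta_{j-1}\zeta_j$ to $\Phi_{s_j}$ if layer $j$ is dual, and add $-\gamma_j\zeta_{j-1}\zeta_j$ if layer $j$ is primal.
\end{itemize}
Next choose $s_0\in\cS_{b_0}$. If $b_0$ is primal, add $-\zeta_0$ to $\Phi_{s_0}$. If $b_0$ is dual, give one of its neighbors in $s_0$ a new coordinate $\chi$ and add $\zeta_0+\eta\chi(1-\zeta_0)$ to $\Phi_{s_0}$, where $\eta>0$ is small. Finally, give one uncoupled coordinate to any agent that has none. If that agent is dual, its constraint function is the constant $-1$, placed in any of its terms. These uncoupled coordinates vanish at the saddle point and play no further role.

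\emph{4) The assumptions.} The terms respect the sets $I_s$ and $\cN^s_a$. The Hessian of an objective term $s$ is a weighted graph Laplacian. Step $j$ adds $\beta c_j/\alpha_{j-1}$ to the degree of each coordinate in layer $j-1$, and $\beta c_j/\alpha_j$ to the degree of each coordinate in layer $j$. Since $\alpha_{j-1},\alpha_j\ge\epsilon_j$, both amounts are below $\beta\kappa_s^2/4$ by~\eqref{eq:eps}. A layer occurs in at most two steps, and the norm of a Laplacian is at most twice its largest degree. The Hessian therefore has norm at most $\beta\kappa_s^2=H_s$. Also, $\nabla^2h$ is $\beta I$ plus a Laplacian, so it is $\beta$-diagonally dominant.

For a constraint term $s$, both $h^s$ and $g^s$ are affine, and $G_s=\kappa_s\sqrt{\beta\delta}$. By~\eqref{eq:eps} and~\eqref{eq:zeta}, there is $G'\in[0,G_s)$ such that
\[
\sum_{j\ge1:\,s_j=s}\gamma_j|\zeta_{j-1}\zeta_j|\le\frac{G'}2\sum_{j\ge1:\,s_j=s}\|z^{(j-1)}\|\,\|z^{(j)}\|\le G'\|x\|\,\|\mu\|.
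\]
The last step uses the Cauchy--Schwarz inequality and the fact that a layer occurs at most twice. Thus $\|\nabla g^s\|\le G_s$ when $\eta$ is small enough.

The constraint functions of a dual layer $j\ge1$ are positive multiples of $\gamma_j\zeta_{j-1}-\gamma_{j+1}\zeta_{j+1}$, with the second product omitted if $j=r$. Going through the dual layers in decreasing order, we make each of these negative by the choice of the primal quantity $\zeta_{j-1}$. If layer $0$ is dual, we then make its constraint functions negative by taking $\chi$ large. Let $X$ be a box containing $0$, this Slater point, and the primal part of the point constructed next.

\emph{5) The saddle point.} Put $\xi_0=1$. Put $\xi_j=(1-\alpha_{j-1})\xi_{j-1}$ if $s_j$ is an objective term, and $\xi_j=\gamma_j\xi_{j-1}$ otherwise. Let $\hat z$ be constant on each layer, with $\zeta_j=\xi_j$, and zero in all other coordinates. Its dual part is non-negative.

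By symmetry, $\nabla L_\delta(\hat z)$ is constant on each layer. To show that it vanishes there, it suffices to restrict $L_\delta$ to vectors that are constant on each layer and differentiate in $\zeta_j$. We reverse the sign of this derivative for dual layers. The contributions at $\hat z$ are then as follows.
\begin{itemize}
\item The function $\frac\beta2\|x\|^2-\frac\delta2\|\mu\|^2$ contributes $\alpha_j\xi_j$ to layer $j$.
\item Step $j$, of either kind, contributes $(1-\alpha_{j-1})\xi_{j-1}$ to layer $j-1$ and $-\xi_j$ to layer $j$.
\item The extra function added to $\Phi_{s_0}$ contributes $-1=-\xi_0$ to layer $0$.
\end{itemize}
Since $\alpha_r=1$, the total for every layer is $\alpha_j\xi_j+(1-\alpha_j)\xi_j-\xi_j=0$. The derivative in $\chi$, when present, is $\eta(1-\xi_0)=0$. Hence $\hat z$ is the saddle point.

For $j<r$ we have $\xi_{j+1}^2\le(1-\alpha_j)\xi_j^2$, and so
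\[
0<R^2=\sum_{j=0}^r\alpha_j\xi_j^2\le\sum_{j<r}(\xi_j^2-\xi_{j+1}^2)+\xi_r^2=1.
\]
On the other hand, $1-\alpha_j\ge(1-\epsilon_j)(1-\epsilon_{j+1})$ for $j<r$. With~\eqref{eq:walk} and~\eqref{eq:eps}, this gives
\[
\xi_r\ge\prod_{j<r}(1-\alpha_j)\ge\prod_{j=1}^r(1-\epsilon_j)^2\ge\exp\big(-16\,\Theta_a(k)\big).
\]

\emph{6) The last layer is not reached.} Let $k_j^*\in\N\cup\{\infty\}$ be the first time at which a coordinate of some layer with index at least $j$ is reached. If $k_j^*$ is finite, this coordinate comes from a partial gradient evaluated at time $k'=k_j^*-1$, whose arguments vanish on all those layers. Only consecutive layers interact, and only layer $0$ has a linear term or interacts with $\chi$. The coordinate therefore lies in layer $j$, and $k'\in K^{b_j}$. If $j\ge1$, the arguments must also be non-zero on layer $j-1$, so that $\tau^{b_j}_{b_{j-1}}(k')\ge k^*_{j-1}$.

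Property ($*$) now gives $k_0^*>k_0$, and it shows that $k^*_{j-1}>k_{j-1}$ implies $k_j^*>k_j$. Thus $k_r^*>k$. For every zero-respecting algorithm, $z_a(k)$ therefore vanishes on layer $r$, and
\[
\lambda_a\|z_a(k)-\hat z_a\|^2\ge\alpha_r\xi_r^2\ge\exp\big(-32\,\Theta_a(k)\big)R^2.\tag*{$\blacksquare$}
\]

\end{document}
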